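# The Sharp Nondegeneracy Threshold for Low-Rank Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

After linearization at the pretrained weights, low-rank adaptation (LoRA) is a singular regression model. Its real log canonical threshold (RLCT) depends on the pretrained network through the kernel of a forward–backward covariance. Ferry, Monod and Yano (2026) proved that an adapter of rank $r$ with a true update of rank $\rho$ has the RLCT of reduced-rank regression if this kernel contains no nonzero matrix of rank at most $r+\rho$. We show that, for almost every true update, this bound can essentially be halved and cannot be lowered further. If the complexified kernel for an $m\times d$ layer excludes the ranks up to $t$, the worst possible learning coefficient is exactly the smaller of the reduced-rank value and $t(m+d-t)/2$. For the real kernel, excluding the ranks up to $(r+\rho)/2+\log_4(r+\rho)+5$ recovers the reduced-rank threshold and its multiplicity. A Clifford-algebra example shows that the correction to $(r+\rho)/2$ cannot be replaced by a constant. The proofs combine a volume estimate for matrices with prescribed singular values and an index computation on real Grassmannians.

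**Keywords:** Low-rank adaptation; singular learning theory; real log canonical threshold; determinantal varieties; linear spaces of matrices.

## 1 Introduction

LoRA (Hu et al., 2021) fine-tunes a frozen $m\times d$ weight matrix by adding a product $BA$ of inner dimension $r$. The resulting model is singular. Its Bayesian complexity is measured by the RLCT $(\lambda,\mu)$: with $n$ samples, the free energy carries the penalty $\lambda\log n-(\mu-1)\log\log n$ (Watanabe, 2009).

Ferry, Monod and Yano (2026), cited below as FMY, showed that the linearized model sees an update only through a forward–backward (FB) covariance $C$. Updates in $\ker C$ have no effect on the output. When $\ker C=0$, the RLCT is the pair $(\lambda_{\rm AW},\mu_{\rm AW})$ computed by Aoyagi and Watanabe (2005) for reduced-rank regression. FMY extended this to every kernel with no nonzero matrix of rank at most $r+\rho$. Their reason is that the error between $BA$ and the true update has rank at most $r+\rho$, so the loss is comparable to the squared Frobenius error.

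Comparable losses have equal thresholds, but the converse is false. This paper determines how much of the hypothesis is needed for the thresholds to agree.

**Contributions.** For almost every true update, the critical rank is $(r+\rho)/2$. If $\ker C\otimes\mathbb C$ has no nonzero matrix of rank at most $t$, we prove
$$
\lambda\ \ge\ \min\Bigl\{\lambda_{\rm AW},\ \tfrac12\,t(m+d-t)\Bigr\}
$$
(Corollary 4.1.3), and we construct FB covariances that attain this bound (Corollary 5.1.3). For square layers, this hypothesis forces $\lambda=\lambda_{\rm AW}$ exactly when $2t\ge r+\rho$. For real kernels, as in FMY, half the rank suffices up to an additive logarithm (Theorem 4.2.3), and an unbounded additive term is necessary (Proposition 5.2.1). In the new range, wrong updates that fit the data exactly can form a set of large dimension (Example 5.1.4), so no comparison of losses is available. The restriction to almost every update cannot be dropped in general (Example 5.2.2).

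**Structure of the Paper.** Section 2 fixes the model and recalls the known thresholds. Section 3 bounds the RLCT from below for an arbitrary covariance. Section 4 evaluates this bound for complex and real kernels. Section 5 gives the matching examples, and Section 6 lists what remains open.

**Related Work.** We draw on singular learning theory and on the study of linear spaces of matrices.

**RLCT of Matrix Factorizations.** Treisman (2026) rederives the Aoyagi–Watanabe formula by reducing an integral over singular values to a linear function on a simplex. The summation in Section 3.2 has the same form. His argument uses the explicit density of singular values on the full matrix space, which is unavailable on a general subspace. Thresholds at generic true parameters, as studied here, are those used in the singular BIC of Drton and Plummer (2017).

**Spaces of Matrices of Large Rank.** Over $\mathbb C$, the annihilators of our kernels are the $t$-generic spaces of Eisenbud (1988), who bounded the dimensions of their rank strata. Dimension bounds alone do not determine an RLCT. Over $\mathbb R$, even the basic dimension count can fail (Xu, 2018). In matrix recovery, passing from all signals to almost all signals roughly halves the number of measurements (Rong, Wang and Xu, 2021). For $\rho=r$, our complex result is a form of that observation. For $\rho<r$, the critical rank lies below $r$, and the update need not be recoverable.

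**Origins of the Methods.** Lemma 3.1.2 is a metric version of a tangent-space argument used for tensors by Adiprasito, Kazhdan and Ziegler (2021), following Schmidt, and by Cohen and Moshkovitz (2022). Lemma 4.2.1 applies the spinor integrality method of Atiyah and Hirzebruch (1959) and Mayer (1965). Kech, Vrana and Wolf (2015) used obstructions of this kind to bound measurement numbers in quantum tomography.

## 2 Preliminaries on the Linearized Model

This section collects the notation and the statistical results that we use without proof.

### 2.1 Real Log Canonical Thresholds

We assume $0\le\rho\le r\le m\le d$ and $r\ge1$. The case $m>d$ follows by transposition. Throughout, we write
$$q=r+\rho .$$
Matrices carry the Frobenius inner product and norm.

Let $h(X)\in\mathbb R^d$ be the activation entering the adapted layer, and let $g(X)\in\mathbb R^m$ be the backpropagated sensitivity. The FB covariance $C\neq0$ is the second-moment operator of the feature $g(X)h(X)^\top$. Put $L=\ker C$ and $V=L^\perp$, and let $\Pi$ be the orthogonal projection onto $V$.

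The space $V$ is spanned by rank-one matrices. Conversely, every such space arises from an FB covariance: let the feature be uniform on a rank-one basis.

For parameters $A\in\mathbb R^{r\times d}$, $B\in\mathbb R^{m\times r}$ and a true update $Y$ of rank $\rho$, the Kullback–Leibler divergence is
$$
K(A,B)=\tfrac12\langle BA-Y,\,C(BA-Y)\rangle\asymp\|\Pi(BA-Y)\|^2 .
$$
The parameter domain $\Omega$ is compact and semianalytic. We require its interior to contain a factorization $Y=BA$ with $\operatorname{rank}A=\operatorname{rank}B=\rho$. The prior $\psi$ is analytic and positive on $\Omega$. Then $\operatorname{rlct}_\Omega(K)=(\lambda,\mu)$ is characterized by
$$
\int_\Omega e^{-\frac n2\|\Pi(BA-Y)\|^2}\psi\,dA\,dB\ \asymp\ n^{-\lambda}(\log n)^{\mu-1}\qquad(n\to\infty) \tag{1}
$$
(Watanabe, 2009; Lin, 2017). We order pairs so that a larger pair means faster decay in (1).

A statement holds for *almost every $Y$ of rank $\rho$* if it holds for $Y=B_0A_0$ with $(A_0,B_0)$ outside a null subset of $\mathbb R^{\rho\times d}\times\mathbb R^{m\times\rho}$. For $\rho=0$ this means $Y=0$. The null sets in our lower bounds do not depend on $\Omega$, so these bounds cover both local and global thresholds.

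### 2.2 The Known Nondegenerate Regime

Define
$$\phi(k)=qk+(m-k)(d-k),\qquad k=0,1,\dots,m-\rho .$$

**Theorem 2.2.1** (Aoyagi and Watanabe, 2005). *If $L=0$, then $\operatorname{rlct}_\Omega(K)=(\lambda_{\rm AW},\mu_{\rm AW})$, where $2\lambda_{\rm AW}=\min\phi$ and $\mu_{\rm AW}$ is the number of minimizers of $\phi$.*

This is the formula in FMY (Proposition 3.1.3) with $k=m-r+s$. The additional values $k<m-r$ are not minimizers, because $\phi$ decreases strictly up to $m-r$. Since $\Pi$ is a contraction, every covariance satisfies
$$
\operatorname{rlct}_\Omega(K)\le(\lambda_{\rm AW},\mu_{\rm AW}). \tag{2}
$$

**Proposition 2.2.2** (FMY, Propositions 3.3.1 and 4.2.10).

(a) *If $L$ has no nonzero matrix of rank at most $q$, then equality holds in (2).*

(b) *If $L$ meets the tangent space of the rank-$\rho$ manifold at $Y$ in dimension $\kappa$, then $\lambda\le\lambda_{\rm AW}-\kappa/4$.*

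## 3 A Lower Bound for Every Covariance

The term $(m-k)(d-k)$ in $\phi$ counts the entries left after removing $k$ rows and $k$ columns. We show that counting only the observable directions in such a block gives a lower bound for any $C$.

### 3.1 Compressions and Singular Values

For subspaces $E\subseteq\mathbb R^m$ and $F\subseteq\mathbb R^d$, let $P_E$ and $P_F$ be the orthogonal projections. Let $E\otimes F$ denote the matrices with columns in $E$ and rows in $F$.

**Definition 3.1.1** (Compression profile). For $0\le k\le m$, let $N_k$ be the minimum of $\dim(P_EVP_F)$ over all $E$ and $F$ of codimension $k$.

Thus $N:=\dim V=N_0\ge N_1\ge\dots\ge N_m=0$. Taking orthogonal complements inside $E\otimes F$ gives
$$
\dim(P_EVP_F)=\dim E\cdot\dim F-\dim\bigl(L\cap(E\otimes F)\bigr). \tag{3}
$$
Write $\sigma_1(\xi)\ge\dots\ge\sigma_m(\xi)$ for the singular values of $\xi$.

**Lemma 3.1.2.** *There is a constant $c$, depending only on $V$, such that for all $s_1,\dots,s_m>0$,*
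$$
\operatorname{vol}\{\xi\in V:\sigma_j(\xi)\le s_j\text{ for all }j\}\ \le\ c\prod_{j=1}^m s_j^{\,N_{j-1}-N_j}.
$$

*Proof.* For $\xi\in V$, put
$$
H_\xi=\begin{pmatrix}0&\xi\\ \xi^\top&0\end{pmatrix},\qquad \Psi_j(\xi)=s_j\,(H_\xi-\mathrm i s_jI)^{-1}.
$$
Regard $\Psi=(\Psi_1,\dots,\Psi_m)$ as a map from $V$ to a real Euclidean space. Let $\operatorname{Jac}\Psi$ be the product of the $N$ singular values of its differential. We bound its integral from above and its values on the given set from below.

Each real coordinate of $\Psi$ takes values in $[-1,1]$. It is a quotient of polynomials of degree at most $2(m+d)$, with a denominator that has no real zero. Let $\Psi':V\to[-1,1]^N$ consist of any $N$ of these coordinates. By Bézout's theorem, each value has at most $(2m+2d)^N$ preimages at which $d\Psi'$ is invertible. The area formula therefore gives $\int_V|\det d\Psi'|\le(4m+4d)^N$. By the Cauchy–Binet formula, $\operatorname{Jac}\Psi\le\sum_{\Psi'}|\det d\Psi'|$. Hence
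$$
\int_V\operatorname{Jac}\Psi\le c_1, \tag{4}
$$
with $c_1$ independent of the $s_j$.

Now let $\xi$ lie in the given set and fix $j$. Let $E$ and $F$ be the orthogonal complements of the first $j-1$ left and right singular vectors of $\xi$. The space $E\oplus F$ is invariant under $H_\xi$, and on its complexification $H_\xi-\mathrm is_jI$ has operator norm at most $\sqrt2\,s_j$. Compressing the identity
$$
d\Psi_j(\eta)=-s_j(H_\xi-\mathrm is_jI)^{-1}H_\eta\,(H_\xi-\mathrm is_jI)^{-1}
$$
to this space gives
$$
\|d\Psi(\eta)\|\ge\|d\Psi_j(\eta)\|\ge\frac{\|P_E\,\eta\,P_F\|}{2s_j}\qquad(\eta\in V).
$$

The map $\eta\mapsto P_E\eta P_F$ has rank at least $N_{j-1}$ on $V$. By compactness of the Grassmannians, its first $N_{j-1}$ singular values are at least a constant $c_0>0$ that depends only on $V$. So the $i$th singular value of $d\Psi$ is at least $c_0/(2s_j)$ whenever $N_j<i\le N_{j-1}$. These ranges partition $\{1,\dots,N\}$, and therefore
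$$
\operatorname{Jac}\Psi(\xi)\ge(c_0/2)^N\prod_j s_j^{-(N_{j-1}-N_j)}.
$$
Together with (4), this proves the lemma. ∎

### 3.2 Averaging over the True Update

Averaging over $Y$ makes the true update act like $\rho$ additional adapter components. This is the source of the coefficient $q$ in the next result.

**Theorem 3.2.1.** *Let $\phi_C(k)=qk+N_k$ for $0\le k\le m-\rho$. Let $\ell$ be its minimum and $\theta$ its number of minimizers. For almost every $Y$ of rank $\rho$,*
$$\operatorname{rlct}_\Omega(K)\ge(\ell/2,\ \theta).$$

*Proof.* Let $A$ and $B$ have independent standard Gaussian entries, and set
$$G_n(Y)=\mathbb E\,e^{-\frac n2\|\Pi(BA-Y)\|^2}.$$
The integral in (1) is at most a constant times $G_n(Y)$.

*Step 1: Fourier transform.* Let $\xi$ be a centered Gaussian vector in $V$ with covariance $nI$. Then $e^{-\frac n2\|\Pi Z\|^2}=\mathbb E_\xi e^{\mathrm i\langle\xi,Z\rangle}$ for every matrix $Z$. Integrating over $A$ and then over $B$ gives
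$$
G_n(Y)=\mathbb E_\xi\Bigl[e^{-\mathrm i\langle\xi,Y\rangle}\prod_{j=1}^m(1+\sigma_j^2)^{-r/2}\Bigr],\qquad\sigma_j=\sigma_j(\xi).
$$

Take $Y=B_0A_0$ with standard Gaussian $A_0$ and $B_0$. Fix $\delta>0$, and let $\mathcal E$ be the event that all $\rho$ singular values of $B_0$ are at least $\delta$. On $\mathcal E$, the column space of $B_0$ contains a unit vector in the span of the first $m-\rho+1$ left singular vectors of $\xi$. Hence $\|\xi^\top B_0\|\ge\delta\sigma_{m-\rho+1}$, and
$$
\mathbb E\bigl[1_{\mathcal E}\,e^{-\mathrm i\langle\xi,B_0A_0\rangle}\bigr]
=\mathbb E\bigl[1_{\mathcal E}\,e^{-\frac12\|\xi^\top B_0\|^2}\bigr]
\le e^{-\frac14\delta^2\sigma_{m-\rho+1}^2}\prod_j\bigl(1+\tfrac12\sigma_j^2\bigr)^{-\rho/2}.
$$
For $\rho=0$, we take $\mathcal E$ to be the sure event and $\sigma_{m+1}=0$. With $\bar\sigma_j=\max(1,\sigma_j)$, it follows that
$$
\mathbb E[1_{\mathcal E}\,G_n(B_0A_0)]\lesssim\mathbb E_\xi\,\omega(\xi),\qquad
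\omega(\xi)=\bar\sigma_{m-\rho+1}^{-(\ell+1)}\prod_{j=1}^m\bar\sigma_j^{-q}. \tag{5}
$$
The implied constants here and below do not depend on $n$.

*Step 2: Dyadic summation.* For an integer $J\ge0$, let $I(J)$ be the integral of $\omega$ over $\{\xi\in V:\sigma_1<2^{J+1}\}$. Split this region according to the integers $u_j=\lfloor\log_2\bar\sigma_j\rfloor$. Put $u_0=J$, $u_{m+1}=0$ and $y_k=u_k-u_{k+1}$. Then $y_0,\dots,y_m$ are nonnegative integers with sum $J$, and
$$
\sum_{j=1}^m u_j(N_{j-1}-N_j)=JN-\sum_k N_ky_k,\qquad
\sum_{j=1}^m u_j=\sum_k ky_k,\qquad
u_{m-\rho+1}=\sum_{k>m-\rho}y_k.
$$
Lemma 3.1.2 with $s_j=2^{u_j+1}$ yields
$$
I(J)\lesssim 2^{JN}\sum_{y_0+\dots+y_m=J}2^{-\sum_kf_ky_k},
$$
where $f_k=\phi_C(k)$ for $k\le m-\rho$ and $f_k=qk+N_k+\ell+1$ otherwise.

Exactly $\theta$ of the $f_k$ equal $\ell$, and the others are larger. After we extract the factor $2^{-J\ell}$, the coordinates with $f_k>\ell$ give convergent geometric series. Once those are fixed, the remaining coordinates have at most $(J+1)^{\theta-1}$ possible values. Thus
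$$I(J)\lesssim2^{J(N-\ell)}(J+1)^{\theta-1}.$$

*Step 3: Conclusion.* For $n=4^J$, the density of $\xi$ is at most a constant times
$$2^{-JN}\sum_{i\ge0}e^{-4^i/2}\,1\{\sigma_1<2^{J+i+1}\}.$$
By Step 2, the right side of (5) is $O\bigl(n^{-\ell/2}(\log n)^{\theta-1}\bigr)$ along this sequence. Fatou's lemma gives
$$\liminf_{n\to\infty}\ \frac{G_n(B_0A_0)}{n^{-\ell/2}(\log n)^{\theta-1}}<\infty$$
almost surely on $\mathcal E$. Let $\delta$ tend to zero along a sequence and compare with (1). ∎

## 4 Kernels without Matrices of Low Rank

By (3), Theorem 3.2.1 reduces the problem to bounding how much of $L$ fits into one block $E\otimes F$. Over $\mathbb C$ this is a dimension count. Over $\mathbb R$ it is a question about vector bundles.

### 4.1 The Halved Condition

**Definition 4.1.1.** The kernel $L$ satisfies $(\mathrm S_t)$ if, for all subspaces $E$ and $F$,
$$\dim\bigl(L\cap(E\otimes F)\bigr)\le(\dim E-t)_+(\dim F-t)_+ .$$

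**Theorem 4.1.2.** *Suppose that $L$ satisfies $(\mathrm S_t)$ with $1\le t\le m$. The following hold for almost every $Y$ of rank $\rho$.*

(a) $\lambda\ge\min\{\lambda_{\rm AW},\frac12t(m+d-t)\}$.

(b) *If $2t\ge q$, then $\lambda=\lambda_{\rm AW}$.*

(c) *If $2t>q$ or $t(m+d-t)>2\lambda_{\rm AW}$, then $(\lambda,\mu)=(\lambda_{\rm AW},\mu_{\rm AW})$.*

*Proof.* By (3), we have $\phi_C(k)\le\phi(k)$, with equality for $k\ge m-t$. For $k<m-t$, the same identity gives
$$
\phi_C(k)\ge t(m+d-t)+(q-2t)k. \tag{6}
$$
If $2t\le q$, the right side is at least $t(m+d-t)$.

If $2t\ge q$, then $t\ge\rho$, so $m-t$ lies in the domain of $\phi$. The right side of (6) is then at least its value at $k=m-t$, which is $\phi(m-t)\ge2\lambda_{\rm AW}$. It is strictly larger if $2t>q$. Parts (a) and (b) now follow from Theorem 3.2.1 and (2).

Under either hypothesis of (c), we have shown that $\phi(k)\ge\phi_C(k)>2\lambda_{\rm AW}$ for $k<m-t$. The two functions agree elsewhere, so they have the same minimum and the same minimizers. Theorem 3.2.1 then gives the reverse of (2). ∎

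**Corollary 4.1.3.** *If $L\otimes\mathbb C$ has no nonzero matrix of rank at most $t$, where $1\le t\le m$, then all conclusions of Theorem 4.1.2 hold.*

*Proof.* The complex $a\times b$ matrices of rank at most $t$ form an algebraic cone of codimension $(a-t)_+(b-t)_+$. A complex subspace that meets this cone only at zero has at most that dimension. Hence $(\mathrm S_t)$ holds. ∎

### 4.2 Real Kernels

A real subspace can avoid low ranks and still violate this dimension count. We bound the excess by a 2-adic valuation, denoted $v_2$.

Let $\mathrm{PP}(p_1,p_2,p_3)$ be the number of plane partitions in a $p_1\times p_2\times p_3$ box. It is symmetric in its arguments. It equals the Schur function of the rectangle with $p_1$ rows and $p_2$ columns, evaluated at $p_1+p_3$ ones, and
$$
\mathrm{PP}(p_1,p_2,p_3)=\prod_{i=1}^{p_1}\prod_{j=1}^{p_2}\frac{p_3+i+j-1}{i+j-1} \tag{7}
$$
(Stanley, 1999, Chapter 7).

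We also use three standard facts from topology (Lawson and Michelsohn, 1989; Atiyah and Bott, 1984).

- *Integrality.* For a complex vector bundle $W$ on a closed even-dimensional spin manifold $X$, the number $\int_X\hat A(X)\operatorname{ch}(W)$ is an integer.
- *Spinors.* A real spin bundle of rank $2p$ or $2p+1$ with formal roots $\pm y_1,\dots,\pm y_p$ has a complex spinor bundle with Chern character $2^p\prod_i\cosh(y_i/2)$.
- *Localization.* If a torus acts on a closed oriented manifold with isolated fixed points, the integral of an equivariant class is the sum of its restrictions to these points, each divided by the equivariant Euler class of the tangent space.

**Lemma 4.2.1.** *Let $a=2\alpha$, $b=2\beta$ and $t=2\tau$ with $1\le\tau<\min(\alpha,\beta)$. If a subspace $U\subseteq\mathbb R^{a\times b}$ has no nonzero matrix of rank at most $t$, then*
$$\dim U\le(a-t)(b-t)+2v_2\bigl(\mathrm{PP}(\tau,\alpha-\tau,\beta-\tau)\bigr)+2.$$

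*Proof.* Let $X$ be the Grassmannian of oriented $t$-planes in $\mathbb R^a$, with tautological bundle $S$. Its tangent bundle $S\otimes S^\perp$ is a tensor product of oriented bundles of even rank, so $X$ is spin.

Each fiber of $S\otimes\mathbb R^b$ consists of matrices of rank at most $t$. This bundle therefore embeds in the trivial bundle with fiber $\mathbb R^{a\times b}/U$. Let $\nu$ be the quotient, so that
$$\operatorname{rank}\nu=ab-\dim U-tb.$$
The sum $\nu\oplus S^{\oplus b}$ is trivial, $S$ is oriented and $b$ is even. Hence $\nu$ is spin.

Put $p=\lfloor\frac12\operatorname{rank}\nu\rfloor$. Let $\pm x_1,\dots,\pm x_\tau$ be the formal roots of $S$, and set $w_i=4\sinh^2(x_i/2)$. The class $\prod\cosh(y_i/2)$ is multiplicative under direct sums. So the spinor bundle of $\nu$ has Chern character $2^pf(w_1,\dots,w_\tau)$, where
$$f(w_1,\dots,w_\tau)=\prod_{i=1}^\tau\cosh(x_i/2)^{-b}=\prod_{i=1}^\tau(1+w_i/4)^{-\beta}.$$
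Integrality gives
$$
2^p\int_X\hat A(X)\,f\in\mathbb Z. \tag{8}
$$

The integrand is a characteristic class of $S$ and $S^\perp$. We can therefore compute the integral by localization for $SO(2)^\alpha$. From now on $x_1,\dots,x_\alpha$ denote the equivariant parameters, again with $w_i=4\sinh^2(x_i/2)$.

The fixed points are the sums of coordinate 2-planes indexed by $\tau$-subsets $I\subset\{1,\dots,\alpha\}$, each with two orientations. The tangent weights are $x_i\pm x_j$ for $i\in I$ and $j\notin I$. Since both ranks are even, the orientation of $S\otimes S^\perp$ does not depend on the orientations of its factors. The Euler class is thus $\pm\prod(x_i^2-x_j^2)$, with the same sign at every fixed point. Also,
$$4\sinh\frac{x_i-x_j}2\,\sinh\frac{x_i+x_j}2=w_i-w_j,$$
so $\hat A(X)$ restricts to $\prod(x_i^2-x_j^2)/(w_i-w_j)$. It follows that $\int_X\hat A(X)f$ is the constant term of
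$$
\pm2\sum_{|I|=\tau}\frac{f(w_I)}{\prod_{i\in I,\,j\notin I}(w_i-w_j)}. \tag{9}
$$

The Cauchy identity expands $f$ in Schur functions:
$$f=\sum_\gamma(-1/4)^{|\gamma|}\,s_\gamma(1^\beta)\,s_\gamma ,$$
where $\gamma$ runs over partitions with at most $\tau$ parts. By Laplace expansion, the sum in (9) with $s_\gamma$ in place of $f$ is the alternant in $w_1,\dots,w_\alpha$ with exponents
$$(\gamma_1+\tau-1,\ \dots,\ \gamma_\tau,\ \alpha-\tau-1,\ \dots,\ 0),$$
divided by the Vandermonde determinant. This quotient vanishes if $\gamma_\tau<\alpha-\tau$. Otherwise it is a homogeneous polynomial of degree $|\gamma|-\tau(\alpha-\tau)$. Only the rectangle $\gamma=(\alpha-\tau)^\tau$ contributes to the constant term, and its quotient is $1$. Hence
$$\int_X\hat A(X)f=\pm2\cdot4^{-\tau(\alpha-\tau)}\,\mathrm{PP}(\tau,\alpha-\tau,\beta-\tau).$$

Now (8) gives $p+1+v_2(\mathrm{PP})\ge2\tau(\alpha-\tau)$. Therefore
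$$ab-\dim U-tb\ge2p\ge t(a-t)-2v_2(\mathrm{PP})-2,$$
which is the claim. ∎

The excess can be absorbed by lowering $t$ by an amount that does not depend on the size of the layer.

**Proposition 4.2.2.** *Suppose that $L$ has no nonzero real matrix of rank at most $t$, and that $t^-:=t-3-\lceil\log_4t\rceil\ge1$. Then $L$ satisfies $(\mathrm S_{t^-})$.*

*Proof.* For fixed $i$ in (7), the numerator and denominator are products of $p_2$ consecutive integers below $p_1+p_2+p_3$. Their numbers of multiples of any power of two differ by at most one. By symmetry,
$$
v_2\bigl(\mathrm{PP}(p_1,p_2,p_3)\bigr)\le\min(p_1,p_2,p_3)\,\log_2(p_1+p_2+p_3). \tag{10}
$$

Identify $U=L\cap(E\otimes F)$ with a subspace of $\mathbb R^{a\times b}$. If $\min(a,b)\le t$, then $U=0$. Otherwise, add at most one zero row and one zero column to reach even sizes $a_0,b_0$, and let $t_0=2\lfloor t/2\rfloor$. Put $P=a_0-t_0$, $Q=b_0-t_0$ and $z=(P+Q)/2$. Then $z\ge2$ and $t_0\ge2$.

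By (10), the term $2v_2(\mathrm{PP})$ in Lemma 4.2.1 is at most
$$\min(z,t_0)\log_2\bigl(\tfrac32\max(z,t_0)\bigr)\le z\log_2\bigl(\tfrac32t_0\bigr).$$
The last step uses that $x^{-1}\log(3x/2)$ decreases for $x\ge2$. With $c=1+\lceil\log_4t\rceil$, we obtain
$$\dim U\le PQ+z\log_2(3t)\le(P+c)(Q+c)\le(a-t^-)(b-t^-),$$
because $P\le a-t+2$ and $Q\le b-t+2$. ∎

**Theorem 4.2.3.** *Suppose that $\ker C$ has no nonzero real matrix of rank at most*
$$\frac{r+\rho}2+\log_4(r+\rho)+5.$$
*Then $\operatorname{rlct}_\Omega(K)=(\lambda_{\rm AW},\mu_{\rm AW})$ for almost every true update of rank $\rho$.*

*Proof.* The hypothesis excludes all ranks up to $t=\lfloor q/2\rfloor+\lceil\log_4q\rceil+4$. If $t\ge\min(q,m)$, then Proposition 2.2.2(a) applies. Otherwise $q/2<t^-\le m$, and the claim follows from Proposition 4.2.2 and Theorem 4.1.2(c). ∎

## 5 Sharpness of the Conditions

We now show that the bound, the real correction and the genericity assumption each reflect an actual obstruction. Every active subspace below is spanned by rank-one matrices, so it comes from an FB covariance.

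### 5.1 The Worst Covariance

**Lemma 5.1.1.** *Let $Z$ be a real matrix of rank at least two, and let $W_1,\dots,W_k$ be complex matrices outside $\mathbb CZ$. There are real vectors $g,h$ with $g^\top Zh=0$ and $g^\top W_ih\ne0$ for all $i$. In particular, $Z^\perp$ is spanned by rank-one matrices.*

*Proof.* The quadratic form $g^\top Zh$ is indefinite and has rank at least four. It defines an irreducible complex quadric whose real points are Zariski dense. No form $g^\top W_ih$ is a multiple of it, so their product does not vanish identically on the quadric. For the last claim, a matrix orthogonal to all rank-one elements of $Z^\perp$ must be a multiple of $Z$. ∎

**Proposition 5.1.2.** *Let $1\le t<r$, put $N=t(m+d-t)$, and let $\Omega$ be a ball centered at the origin. There is an FB covariance of rank $N$ whose complexified kernel has no nonzero matrix of rank at most $t$, with the following properties. For all $Y$ in a nonempty open set of rank-$\rho$ matrices, $\lambda\le N/2$. For these $Y$, the affine space $Y+L$ contains a manifold of rank-$r$ matrices of dimension $r(m+d-r)-N$.*

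*Proof.* Take $Y_0=\varepsilon\operatorname{diag}(I_\rho,0)$ and $Y_1=2\varepsilon\operatorname{diag}(I_r,0)$ with $\varepsilon>0$ small. Then $Z=Y_1-Y_0$ has rank $r\ge2$. Let $T$ be the tangent space of the rank-$r$ manifold at $Y_1$. Its dimension $r(m+d-r)$ exceeds $N$.

We choose $N$ features $g_ih_i^\top\in Z^\perp$ in turn. Let $D_i$ be the cone of complex matrices of rank at most $t$ annihilated by the first $i$ features. Let $T_i$ be the subspace of $T$ annihilated by them.

For $i<N$, pick a nonzero point in each positive-dimensional irreducible component of $D_i$. Also pick a point of $T_i\setminus\mathbb RZ$, which exists because $\dim T_i\ge2$. None of these points lies in $\mathbb CZ$. Lemma 5.1.1 supplies a next feature that annihilates $Z$ but none of them.

Each step lowers $\dim T_i$ by one, and it lowers $\dim D_i$ as long as that is positive. Since $\dim D_0=N$, we get $D_N=\{0\}$. This is the required condition on the kernel. The $N$ features are also independent on $T$, so $\dim V=N$ and $\Pi(T)=V$.

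Thus $(A,B)\mapsto\Pi(BA)$ is a submersion onto $V$ at a factorization of $Y_1$ in the interior of $\Omega$. Since $\Pi Y_1=\Pi Y_0$, every $Y$ near $Y_0$ has a nearby zero of $K$ at which this map is a submersion. The local threshold there is $(N/2,1)$, so $\lambda\le N/2$. The last claim follows from the implicit function theorem on the rank-$r$ manifold. ∎

**Corollary 5.1.3.** *For every $m,d,r,\rho$ and $1\le t\le m$, the bound $\min\{\lambda_{\rm AW},\frac12t(m+d-t)\}$ of Corollary 4.1.3 is attained on a set of true updates of positive measure. If $m=d$, the bound is smaller than $\lambda_{\rm AW}$ exactly when $2t<r+\rho$.*

*Proof.* If the minimum is $\lambda_{\rm AW}$, take $L=0$. Otherwise
$$t(m+d-t)<2\lambda_{\rm AW}\le\phi(m-r)\le r(m+d-r).$$
Then $t<r$, and Proposition 5.1.2 gives the matching upper bound.

For $m=d$, completing the square gives $\phi(k)\ge\frac q2(2m-\frac q2)$. This exceeds $t(2m-t)$ when $t<q/2$, since $q/2\le m$. When $2t\ge q$, we have $t(2m-t)\ge\phi(m-t)\ge2\lambda_{\rm AW}$. ∎

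**Example 5.1.4.** Let $m=d=768$, $r=8$ and $\rho=1$. Proposition 2.2.2(a) requires the kernel to exclude the ranks up to $9$. Take instead the covariance of Proposition 5.1.2 with $t=5$, which has rank $7655$. On an open set of true updates, the rank-eight matrices indistinguishable from the truth include a manifold of dimension $12224-7655=4569$. The loss is therefore not comparable to the Frobenius error. Nevertheless, for almost all of these updates the RLCT is exactly $(\lambda_{\rm AW},\mu_{\rm AW})=(3446,2)$.

### 5.2 Real Obstructions and Exceptional Updates

**Proposition 5.2.1.** *For infinitely many $r$, with $\rho=r$, there is an FB covariance such that every nonzero real matrix in its kernel has rank at least*
$$\frac{r+\rho}2+\sqrt{2\log_2r}-1,$$
*and $\lambda<\lambda_{\rm AW}$ for almost every true update. Hence the term $\log_4(r+\rho)+5$ in Theorem 4.2.3 cannot be replaced by a constant.*

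*Proof.* Let $m=d=2^e$ with $e\ge10$. The Hurwitz–Radon construction (Radon, 1922) gives a subspace $L\subset\mathbb R^{m\times m}$ of dimension $2e$ whose nonzero elements are invertible.

We first check that $L^\perp$ is spanned by rank-one matrices. Let $Z$ be orthogonal to all rank-one elements of $L^\perp$. We must show that $Z\in L$. The assumption says that $Zh\in Lh$ for every $h$. So for $h\ne0$ there is a unique $Z_h\in L$ with $Zh=Z_hh$.

If $h,h'\ne0$ and $Lh\perp Lh'$, then the identity
$$(Z_{h+h'}-Z_h)h+(Z_{h+h'}-Z_{h'})h'=0$$
forces $Z_h=Z_{h'}$. The condition $Lh\perp Lh'$ consists of $4e^2$ linear equations in $h'$. Since $m>8e^2$, any two nonzero vectors have a common nonzero partner $h'$. Hence $Z_h$ does not depend on $h$, and $Z\in L$.

Let $s$ be the largest integer with $s^2<2e$, and put $r=\rho=m-s$. The nonzero elements of $L$ have rank $r+s$, and $s\ge\sqrt{2\log_2r}-1$. Near almost every point, the differential of $(A,B)\mapsto\Pi(BA)$ has constant rank, which is at most $\dim V$. The constant rank theorem then gives
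$$2\lambda\le m^2-2e<m^2-s^2=2\lambda_{\rm AW}. \qquad ∎$$

**Example 5.2.2.** Let $\rho\ge1$ and $m\ge2\rho$. Take $Y=\operatorname{diag}(I_\rho,0)$, and let $L$ be spanned by
$$Z=\begin{pmatrix}0&I_\rho\\ I_\rho&0\end{pmatrix},$$
padded with zeros. By Lemma 5.1.1, $L$ is the kernel of an FB covariance. Its complexification excludes all ranks up to $2\rho-1$. But $Z$ is tangent to the rank-$\rho$ manifold at $Y$, so Proposition 2.2.2(b) gives $\lambda\le\lambda_{\rm AW}-\frac14$.

When $r\le3\rho-2$, this covariance satisfies the halved condition, and $Y$ belongs to the exceptional null set. When $\rho=r$, the example shows that the bound $r+\rho$ of FMY is optimal for a statement about every true update.

## 6 Discussion

The reduced-rank threshold persists well beyond the range in which the update is identifiable. The function $\phi$ explains why. For a square layer, its minimum comes from a block of side about $(r+\rho)/2$. Once all blocks of that size are fully observable, the kernel cannot occupy enough of a larger block to lower the minimum. This is exact over $\mathbb C$ and holds up to a logarithmic margin over $\mathbb R$.

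Two questions remain open. First, the worst-case real correction is at most of order $\log(r+\rho)$ and is infinitely often at least of order $\sqrt{\log(r+\rho)}$. We have not determined its true order. Second, for a statement about every true update, our results give the critical rank only for $\rho=0$, where it is halved, and for $\rho=r$, where it is not. For intermediate $\rho$, the averaging in Theorem 3.2.1 gives no control over exceptional updates, and a different argument is needed.
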